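# The m-Projection Distance to the Cylindrical Family: A Uniform Closed Form, a Spurious Mode and the Range of Wilks' Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cylindrical family couples a von Mises–Fisher direction on $\mathbb S^{m-1}$ with a Gaussian regression on that direction. Its fit within the ambient family with Fisher–Bingham directions can be measured by the squared length of the m-projection residual, which gives the score statistic, or by the m-projection divergence, which gives the likelihood ratio. At a fixed concentration $\kappa$ the two agree to first order. We ask what the divergence measures when $\kappa$ is not held fixed. We give a closed form whose relative error vanishes with the divergence, uniformly over all nondegenerate laws on the sphere. Excess kurtosis enters quadratically up to about $(m^2-1)/\kappa$, and beyond that only linearly, with a slope of order $1/\kappa$. The surplus is carried by a distant mode of the fitted Fisher–Bingham law, whose position and mass we determine. Consequently Wilks' theorem holds if and only if $\kappa=o(\sqrt N)$, whereas the score statistic is asymptotically $\chi^2$ uniformly in $\kappa$. Against symmetric directions of fixed shape with positive excess kurtosis, the likelihood ratio diverges if and only if $\kappa=o(N)$. In one example its limiting power is 4.0% at the nominal 5% level, while the score test is consistent. For exponential models of degree $J$, the threshold for Wilks' theorem is $\kappa^{J-1}\asymp\sqrt N$.

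## 1 Introduction

Directions recorded together with a Euclidean vector are often tightly clustered. In the buoy records analysed by Aboussalah [1], for example, the wave direction within a fitted mixture component has a concentration as high as 89. The model used there is the *cylindrical family* on $\mathbb R^d\times\mathbb S^{m-1}$, an extension of the model of Mardia and Sutton [2]:
$$
x_2\sim\mathrm{vMF}_m(\mu,\kappa),\qquad x_1\mid x_2\sim\mathcal N(\alpha+Bx_2,S).
$$
It is a curved subfamily of an ambient exponential family in which $x_2$ is Fisher–Bingham. The maximum-likelihood estimate is the m-projection of the moment-matching ambient member. It leaves a residual $\Delta$ in the second moment of the direction.

Two numbers summarize this residual. The score statistic $T_N$ is $N$ times its squared Fisher length. The likelihood ratio $\mathrm{LR}_N$ is $2N$ times the divergence from the moment-matching member to its projection, and [1] reports this divergence as the effect size. At a fixed $\kappa$ the two statistics are asymptotically equivalent [1, Theorem 13].

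We ask whether length and divergence measure the same misfit at every concentration. They do not. A concentrated Fisher–Bingham law can reproduce heavy tails almost for free by placing a very small mass far from the data. The length counts the resulting moments in full, while the divergence hardly registers them.

### 1.1 Related work

The score test is due to Cox [3] on the circle and to Mardia, Holmes and Kent [4] on the sphere. The alternative is the Fisher–Bingham family [5], whose extension to higher degree is Beran's [6]. Its normalizer is computed by saddlepoint approximation or by series [7, 8]. Classical high-concentration theory lets $\kappa\to\infty$ at fixed $N$ [9], as in Rivest's study of Kent's statistic [10]. Paindaveine and Verdebout [11] let both diverge, and showed that the Watson and Wald tests of location keep their $\chi^2$ limits at every rate. For the likelihood ratio studied here, the rate decides the limit.

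The closest earlier work concerns Euclidean families that arise formally at $\kappa=\infty$. There the Fisher–Bingham family becomes a quartic exponential family, known in kinetic theory as the 5-moment ($m=2$) or 14-moment ($m=4$) closure. Junk [12] showed that the entropy maximum is not attained on a half-line of moments above the Gaussian; see also [13]. Near that line the maximizer consists of a Gaussian bulk and a small distant bump [14], a picture used in recent approximate closures [15]. We take the bulk-and-bump idea from this literature. It is related to the localization described by Chatterjee [16].

Del Castillo and Puig [17] tested exponentiality in a family that has the null on its boundary. Chi-bar-squared limits at a boundary go back to Chernoff [18], and the function $h_c$ below is the familiar likelihood ratio for a normal mean restricted to a half-line [19]. On the sphere, however, the family is regular and the null is interior for every $\kappa$. The boundary emerges only in the limit, and the problem is to find its position and its effect uniformly in $\kappa$.

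### 1.2 Contributions

Table 1 gives the status of each result.

1. **A uniform closed form.** Whenever the effect size is small, it is asymptotically equal to an explicit function of $\kappa$ and the three parts of the score statistic. No sampling model or tail condition is needed (Theorem 2).
2. **The spurious mode.** Above an explicit threshold the fitted Fisher–Bingham law has a distant mode. We find its position and mass (Theorem 4).
3. **The range of Wilks' theorem.** We obtain the null limit for every growth rate of $\kappa$, and a calibration that is valid uniformly in $\kappa$ (Theorem 5).
4. **Loss of power.** The score statistic detects excess kurtosis above the order $N^{-1/2}$. The likelihood ratio detects it only above the order $\max\{N^{-1/2},\kappa/N\}$ (Theorem 7).
5. **Higher degree.** The same null law holds for Beran's models, with a lower threshold (Theorem 8).

**Table 1.** Status of the results ("new": no earlier statement is known to us)

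| Result | Status | Source; what is specific |
|---|---|---|
| Lemma 1 | known | Gaussian limit of concentrated laws [9]; limits of the efficient information [1] |
| Thm. 2, Prop. 3 | new | degeneracy at $\kappa=\infty$ in [12, 13]; specific: the uniform formula and the finite-$\kappa$ bound |
| Thm. 4 | new | Euclidean bump in [14, 15]; specific: threshold, position and mass on the sphere |
| Thms. 5, 8 | new | fixed $\kappa$ is classical [4, 6]; the end case $c=0$ is of Chernoff's type [17, 18] |
| Thm. 7 | new | detection boundary and limiting power |

## 2 The residual at high concentration

Since $x_2$ is a cut, both statistics depend only on the directions [1, Theorem 13]. Every result below therefore holds for all $d$ and $(\alpha,B,S)$, and we write $x$ for $x_2$. The dimension $m\ge2$ is fixed. We put
$$
a:=\frac{m-1}2,\qquad q:=\frac{m(m+1)}2-1,\qquad Pg:=\int g\,dP .
$$

Call a law $P$ on $\mathbb S^{m-1}$ *nondegenerate* if no affine hyperplane carries it. Let $G=\mathrm{vMF}_m(\mu,\kappa)$ have the mean of $P$. Let $Q$ be the Fisher–Bingham law with the first two moments of $P$. It exists because the maximizers of a nonconstant quadratic on the sphere lie in a hyperplane [1, proof of Proposition 8]. Define
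$$
\Delta:=(P-G)xx^\top,\qquad D(P):=D_{\mathrm{KL}}[Q:G],\qquad \mathsf T(P):=\langle\Delta,\mathcal I_{\mathrm{eff}}^{-1}\Delta\rangle .
$$
Here $\mathcal I_{\mathrm{eff}}$ is the covariance, under $G$, of the traceless part of $xx^\top$ after regression on $(1,x)$. The divergence $D(P)$ is also the largest gain in expected log-density that a Fisher–Bingham law can achieve over $G$. For the empirical law $\mathbb P_N$,
$$
\mathrm{LR}_N=2N\,D(\mathbb P_N),\qquad T_N=N\,\mathsf T(\mathbb P_N).
$$

For $\kappa>0$ we magnify the sphere around $\mu$:
$$
\varepsilon:=\frac1{2\kappa},\qquad y:=\kappa(1-\mu^\top x)\in[0,1/\varepsilon],\qquad v:=\sqrt\kappa\,(I-\mu\mu^\top)x\in\mu^\perp,\qquad z:=\frac vy .
$$
The vector $\sqrt\kappa\,z$ is the stereographic projection of $x$ from $\mu$. The equation of the sphere becomes
$$
y=\tfrac12|v|^2+\varepsilon y^2,\qquad\text{or}\qquad \frac1y=\varepsilon+\tfrac12|z|^2 . \tag{1}
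$$

Let $g_{\mathrm t}$, $g_{\mathrm c}$ and $g_{\mathrm r}$ be the residuals of $(vv^\top)^\circ$, $yv$ and $y^2$ after regression on $(1,v,y)$ under $G$. The symbol $^\circ$ denotes the traceless part on $\mu^\perp$. These *tangential*, *coupling* and *radial* blocks are uncorrelated. Their covariances are multiples $\nu_{\mathrm t},\nu_{\mathrm c},\nu_{\mathrm r}$ of the identity, which are rescalings of the Bessel expressions in [1, Proposition 14]. With $\delta_\bullet:=Pg_\bullet$,
$$
\mathsf T=\mathsf T_{\mathrm t}+\mathsf T_{\mathrm c}+r^2,\qquad \mathsf T_{\mathrm t}:=\frac{|\delta_{\mathrm t}|^2}{\nu_{\mathrm t}},\qquad \mathsf T_{\mathrm c}:=\frac{|\delta_{\mathrm c}|^2}{\nu_{\mathrm c}},\qquad r:=\frac{\delta_{\mathrm r}}{\sqrt{\nu_{\mathrm r}}}. \tag{2}
$$
Matrix norms are Frobenius norms. The blocks have dimensions $q-m$, $m-1$ and $1$, so the first is absent on the circle. For large $\kappa$ they measure the anisotropy, skewness and kurtosis of $v$. In particular, $4\delta_{\mathrm r}=4\kappa^2\mu^\top\Delta\mu$ plays the role of the excess of $\mathbb E|v|^4$ over its Gaussian value.

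**Lemma 1 (High concentration).** *Write $dG=e^{-y}d\sigma_\kappa$, where $\sigma_\kappa$ is a multiple of the surface measure. As $\kappa\to\infty$:*

*(i) $d\sigma_\kappa=\{(2\pi)^{-a}+o(1)\}\,y^{m-1}dz$, and $\int(1+y)^je^{-c_0y}d\sigma_\kappa$ is bounded for all fixed $j$ and $c_0>0$;*

*(ii) under $G$, $(v,y)$ converges in law and with all moments to $(\xi,|\xi|^2/2)$, where $\xi\sim\mathcal N(0,I_{m-1})$;*

*(iii) $\nu_{\mathrm t}\to2$, $\nu_{\mathrm c}\to a+1$, $\nu_{\mathrm r}\to2a(a+1)$, and $g_{\mathrm c}=\{y-a-1+o(1)\}v$.*

## 3 The divergence: a closed form and a spurious mode

### 3.1 The closed form

For $c\in[0,\infty]$ define the one-sided Huber function and two constants,
$$
h_c(u):=u^2-(u-c)_+^2,\qquad \gamma:=\sqrt{\frac{m^2-1}8},\qquad \omega:=\sqrt{\frac{2(m-1)}{m+1}} .
$$
Thus $h_c(u)$ equals $u^2$ for $u\le c$ and $2cu-c^2$ for $u\ge c$. We replace (2) by
$$
\mathsf H(P):=\mathsf T_{\mathrm t}+\frac{\mathsf T_{\mathrm c}}{1+\omega r_+}+h_{\gamma/\kappa}(r), \tag{3}
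$$
with $\mathsf H:=\mathsf T$ if $\kappa=0$.

**Theorem 2 (Uniform closed form of the effect size).** *Uniformly over all nondegenerate laws $P$ on $\mathbb S^{m-1}$ with $\Delta\ne0$,*
$$
\frac{2D(P)}{\mathsf H(P)}\to1\qquad\text{as}\qquad\min\{D(P),\mathsf H(P)\}\to0 .
$$

The proofs for this section are in Appendix A. The theorem is deterministic. It applies to population laws, to samples, and to the responsibility-weighted samples that define the componentwise effect sizes of [1]. Formula (3) needs no Fisher–Bingham normalizer.

The threshold has a simple reading. Moving a mass $\pi$ to the antipode raises $\delta_{\mathrm r}$ by about $4\kappa^2\pi$ and costs about $2\kappa\pi$ nats, a price of $1/(2\kappa)$ per unit. Deforming the bulk costs $\delta_{\mathrm r}^2/(2\nu_{\mathrm r})$, and its marginal price reaches $1/(2\kappa)$ at $r\approx\gamma/\kappa$. Once a distant mass is present, moving it sideways also produces skewness, which accounts for the denominator in (3).

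The antipodal construction gives a bound at every finite $\kappa$. Let $A_m(\kappa)$ be the mean resultant length of $\mathrm{vMF}_m(\mu,\kappa)$.

**Proposition 3 (A finite-concentration bound).** *Let $P$ be nondegenerate, with $\kappa>0$, $\delta_{\mathrm t}=0$, $\delta_{\mathrm c}=0$ and $\delta_{\mathrm r}\ge0$. Let $\kappa'\ge\kappa$ solve $(m-1)A_m(\kappa')/\kappa'=1-P(\mu^\top x)^2$. Then*
$$
D(P)\le\int_\kappa^{\kappa'}uA_m'(u)\,du .
$$

For $m=3$ the integral is at most $\log(\kappa'/\kappa)$. Consider the equal mixture of $\mathrm{vMF}_3(\mu,150)$ and $\mathrm{vMF}_3(\mu,300)$. Up to exponentially small terms, $\kappa=200$ and $r=1/9$. The proposition gives $2D\le0.00113$, and (3) gives $\mathsf H\approx0.00109$. The squared length is $\mathsf T\approx0.0123$, more than ten times as large.

### 3.2 The spurious mode

**Theorem 4 (Position and mass of the distant mode).** *Consider a sequence of nondegenerate laws with $D\to0$ and $r>\gamma/\kappa$. Suppose that $\mathsf H=O\{(r-\gamma/\kappa)^2\}$ and $\mathsf T_{\mathrm t}=O(\mathsf T_{\mathrm c})$. Put*
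$$
\zeta:=\frac{\sqrt\kappa\,\delta_{\mathrm c}}{\nu_{\mathrm c}+\delta_{\mathrm r}},\qquad x^\dagger:=\frac{(|\zeta|^2-1)\mu+2\zeta}{|\zeta|^2+1}.
$$
*Then $\kappa\to\infty$, and there are spherical caps $F$ with $\sup_{x\in F}|x-x^\dagger|=o(|x^\dagger-\mu|)$ such that the density of $Q$ eventually has a local maximum in $F$. Moreover $y(x^\dagger)\to\infty$, and*
$$
\int_Fy^2\,dQ\sim2\gamma\Bigl(r-\frac\gamma\kappa\Bigr),\qquad Q(F)\sim\frac{2\gamma(r-\gamma/\kappa)}{\kappa^2(1-\mu^\top x^\dagger)^2}\to0 .
$$

Since $\sqrt{\nu_{\mathrm r}}\to2\gamma$, the cap carries the whole part of $\delta_{\mathrm r}$ above the threshold. The condition on $\mathsf T_{\mathrm t}$ is automatic on the circle and for rotationally symmetric laws. In the latter case $x^\dagger=-\mu$.

## 4 The likelihood-ratio test: null law and power

The directions are now independent, with a common law that may change with $N$. Hats denote quantities computed from $\mathbb P_N$. The proofs are in Appendix B.

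### 4.1 The null law

**Theorem 5 (The range of Wilks' theorem).** *Let the directions be $\mathrm{vMF}_m(\mu,\kappa_N)$ with $\kappa_N\ge0$. Let $W\sim\chi^2_{q-1}$ and $Z\sim\mathcal N(0,1)$ be independent.*

*(i) If $\gamma\sqrt N/\kappa_N\to c\in[0,\infty]$, then*
$$
(T_N,\ \mathrm{LR}_N)\to\bigl(W+Z^2,\ W+h_c(Z)\bigr)\quad\text{in law.}
$$

*(ii) $T_N\to\chi^2_q$ for every sequence $\kappa_N$, whereas $\mathrm{LR}_N\to\chi^2_q$ if and only if $\kappa_N=o(\sqrt N)$. If $\mathrm{LR}_N$ is referred to the law of $W+h_{\hat c}(Z)$ with $\hat c:=\gamma\sqrt N/\hat\kappa$, the rejection probability tends to the nominal level uniformly in $\kappa\ge0$.*

*(iii) If $c<\infty$ in (i), the fitted Fisher–Bingham law has the mode of Theorem 4 on an event whose probability tends to $\Pr(Z>c)$. Its mass is $O_p(N^{-3/2})$, and*
$$
\{(m+1)N/(2\kappa_N)\}^{1/2}\,\hat\zeta\to\mathcal N(0,I_{m-1}).
$$

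For $c=0$ the limit is the equal mixture of $\chi^2_{q-1}$ and $\chi^2_q$. The nominal 5% test then has limiting size 3.2% on the circle and 3.8% on $\mathbb S^2$.

Part (iii) reveals a second threshold, at $\kappa_N\asymp N$. Below it the mode tends to the antipode, and at it the mode has a random position on the sphere. Above it the mode lies at a distance of order $\sqrt{N/\kappa_N}$ from $\hat\mu$. In every case $y(x^\dagger)$ is at least of order $\sqrt N$, while the largest observed $y$ is $O_p(\log N)$. The fit therefore has a mode where there are no data, although the null model is correct.

### 4.2 Power against heavy tails

**Assumption 6 (Concentrated symmetric laws).** The law $P_N$ of a direction has a density and is invariant under the orthogonal maps that fix its mean direction $\mu$. Its fitted concentration $\kappa_N$ tends to infinity. Under $P_N$, the variable $y=\kappa_N(1-\mu^\top x)$ converges in law to some $Y$, and $y^4$ is uniformly integrable.

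Under this assumption $\mathbb EY=a$, and $k_N:=\delta_{\mathrm r}(P_N)$ tends to $k:=\operatorname{Var}Y-a$. The null case has $k_N=0$ and $Y\sim\mathrm{Gamma}(a)$.

**Theorem 7 (Detection boundary and limiting power).** *Let Assumption 6 hold, with $k_N\ge0$.*

*(i) $T_N\to\infty$ in probability if and only if $Nk_N^2\to\infty$. In contrast, $\mathrm{LR}_N\to\infty$ in probability if and only if $Nk_N\min\{k_N,1/\kappa_N\}\to\infty$.*

*(ii) If $k>0$, then $\mathsf T(P_N)\to k^2/(4\gamma^2)$, but $D(P_N)\sim k/(2\kappa_N)$.*

*(iii) If $k>0$ and $N/\kappa_N\to s\in[0,\infty)$, then*
$$
\mathrm{LR}_N\to ks+w_{\mathrm t}\chi^2_{q-m}+w_{\mathrm c}\chi^2_{m-1},\qquad w_{\mathrm t}:=\frac{\mathbb EY^2}{a(a+1)},\qquad w_{\mathrm c}:=\frac{\mathbb E[Y(Y-a-1)^2]}{a(a+1+k)}>0,
$$
*with independent $\chi^2$ variables. The power tends to one if and only if $ks$ is at least the critical value.*

As an example, take on the circle the equal mixture of two von Mises laws with a common mean and concentrations in the ratio $1:2$. Then $Y$ is a $\mathrm{Gamma}(1/2)$ variable multiplied by $4/3$ or $2/3$. Hence $\mathbb EY^2=5/6$, $\mathbb EY^3=5/2$, $k=1/12$ and $w_{\mathrm c}=27/19$.

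The score test is consistent for every growth rate of $\kappa_N$. The nominal 5% likelihood-ratio test reaches limiting power one only when $N$ is at least about $72\kappa_N$. If $N=o(\kappa_N)$, its power tends to
$$
\Pr\bigl(\tfrac{27}{19}\chi^2_1>5.991\bigr)\approx4.0\% .
$$
The corrected calibration of Theorem 5 raises this only to 5.7%.

## 5 Exponential models of higher degree

Let $\mathcal P_J$ be the space of restrictions to the sphere of polynomials of degree at most $J$. Beran's model [6] consists of the densities whose logarithm lies in $\mathcal P_J$. Let $\mathrm{LR}^{(J)}_N$ be the likelihood-ratio statistic for degree 1 within degree $J\ge2$. Put $q_J:=\dim\mathcal P_J-m-1$ and $(a)_J:=a(a+1)\cdots(a+J-1)$.

**Theorem 8 (Null law at degree $J$).** *Let the directions be $\mathrm{vMF}_m(\mu,\kappa_N)$, and suppose that*
$$
\frac{\sqrt{N\,J!\,(a)_J}}{(2\kappa_N)^{J-1}}\to c\in[0,\infty].
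$$
*Then $\mathrm{LR}_N^{(J)}\to\chi^2_{q_J-1}+h_c(Z)$, with independent terms. In particular, Wilks' theorem holds if and only if $\kappa_N=o(N^{1/(2J-2)})$.*

Enlarging the alternative thus lowers the threshold, to $N^{1/4}$ already for $J=3$. The proof in Appendix B does not use Theorem 2, so at $J=2$ it gives a second derivation of the limit of $\mathrm{LR}_N$.

## 6 Discussion

A small m-projection divergence does not imply a small residual. For concentrated directions, a fixed amount of excess kurtosis contributes a constant to the squared length and only $O(1/\kappa)$ to the divergence. A small effect size shows that the Fisher–Bingham family cannot improve the fit by much. It does not show that the von Mises–Fisher law fits. The radial score $r$ should therefore be reported along with it.

The regime is not remote. On the circle with $\kappa=89$, the quantity $\gamma\sqrt N/\kappa$ is below 2 for all $N$ up to 84,000. The one-component conclusion of [1], illustrated there with $\hat\kappa\approx3$ and a large effect size, is unaffected.

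**Limitations.** The dimension is fixed, and we give no rate of convergence. Theorem 2 says nothing about large effect sizes. Sections 4 and 5 assume independent observations, and Theorem 7 also assumes rotational symmetry. We do not treat the mixture test of [1]. The numerical sizes, powers and bounds above are evaluations of the stated formulas, not simulations.

**Outlook.** Two natural next steps are a version of (3) for Beran's models and the joint limit in which $m$ grows with $\kappa$.

## Appendix A. Proofs for Sections 2 and 3

Below, $c_0$ denotes a positive constant that may change from line to line. We use three elementary properties of $h_c$:

- $\sqrt{h_c}$ is 1-Lipschitz.
- $h_c\le h_{c'}\le(c'/c)h_c$ for $0<c\le c'<\infty$, because $h_c(u)$ is nonnegative, nondecreasing and concave in $c$.
- $u\min\{u,c\}\le h_c(u)\le2u\min\{u,c\}$ for $u\ge0$.

**Proof of Lemma 1.** Let $\sigma$ be the surface measure. The asymptotics of the Bessel normalizer give $\sigma_\kappa=(1+o(1))(\kappa/2\pi)^a\sigma$, and stereographic projection gives $d\sigma=\kappa^{-a}y^{m-1}dz$. The set $\{y\le u\}$ is a cap of chordal radius at most $\sqrt{2u/\kappa}$, so its $\sigma_\kappa$-measure is $O(u^a)$ uniformly. This proves (i).

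On the hemisphere centred at $\mu$, the density of $v$ tends pointwise to the standard normal density. Part (i) bounds all moments, which gives (ii).

For (iii), put $Y=|\xi|^2/2\sim\mathrm{Gamma}(a)$. Then $\operatorname{Var}(\xi^\top C\xi)=2|C|^2$ for symmetric $C$, $\mathbb E[Y\xi_1^2]=a+1$, and $\mathbb E[Y^2\xi_1^2]=(a+1)(a+2)$. The monic Laguerre polynomial of degree $J$ in $Y$ has squared norm $J!\,(a)_J$, and the case $J=2$ gives the limit of $\nu_{\mathrm r}$. ∎

**Proof of Theorem 2.** We first show that $\mathsf H\sim2D$ along every sequence with $0<D\to0$. It is enough to prove this along a subsequence of any given subsequence.

*Bounded concentration.* Suppose $\kappa$ is bounded. Pinsker's inequality gives $\Delta\to0$. The moments of $G$ stay in a compact subset of the open Fisher–Bingham mean space. There the dual potential is smooth, with positive-definite Hessian. Since $D$ is its Bregman divergence and $\mathsf T$ is its Hessian form, Taylor's formula gives $2D\sim\mathsf T$. Then $r\to0$, so $\mathsf H\sim\mathsf T$. From now on $\kappa\to\infty$.

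*The coefficients tend to zero.* By (1) we can write $dQ=e^fdG$, with
$$
f=f_0+\ell^\top v+py+v^\top Cv+y\,b^\top v+\lambda y^2,\qquad C=C^\top,\quad\operatorname{tr}C=0 .
$$
Let $t$ be the Euclidean norm of $(f_0,\ell,p,C,b,\lambda)$. The corresponding basis functions remain linearly independent when $(v,y)$ is replaced by $(\xi,|\xi|^2/2)$. Lemma 1(ii) therefore gives $Gf^2\asymp t^2$.

By Pinsker's inequality, $f\to0$ in $G$-probability. Suppose $t$ stayed away from zero along a subsequence. Then a limit of the coefficients of $f/t$ would define a nonzero polynomial in $\xi$ that vanishes almost surely, which is impossible. Hence $t\to0$.

*Completing the square.* Put
$$
K:=(1-p)I-2C,\qquad\beta:=K^{-1}b,\qquad\tau:=\lambda-(1-p)\varepsilon+\tfrac12\beta^\top K\beta,\qquad\rho:=\varepsilon+\tfrac12|\beta|^2 .
$$
Eventually $\tfrac12I\preceq K\preceq2I$. Also $b=\beta+O(t^2)$ and $\rho\to0$. Substituting (1) in the term $-(1-p)y$ gives, for $x\ne\mu$,
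$$
\log\frac{dQ}{d\sigma_\kappa}=f-y=f_0+\ell^\top v+y^2\Bigl\{\tau-\tfrac12(z-\beta)^\top K(z-\beta)\Bigr\}. \tag{A1}
$$
Here $|f_0+\ell^\top v|\le t(1+\sqrt{2y})$. By (1) and the triangle inequality,
$$
|y^{-1/2}-\rho^{1/2}|\le|z-\beta|. \tag{A2}
$$

For $0<\eta\le\frac12$ define the cap $F_\eta:=\{|z-\beta|\le\eta\sqrt\rho\}$. By (A2),
$$
(1+\eta)^{-2}\le\rho y\le(1-\eta)^{-2}\ \text{ on }F_\eta,\qquad |z-\beta|^2\ge\frac{\eta^2}{4y}\ \text{ off }F_\eta . \tag{A3}
$$
Lemma 1(i) then gives $\sigma_\kappa(F_\eta)\asymp(\eta^2/\rho)^a$.

*The constraint on $\tau$.* Suppose that $\tau\ge2\eta^2\rho$ along a subsequence, for a fixed $\eta$. On $F_\eta$ the braces in (A1) are then at least $\eta^2\rho$, so eventually $f-y\ge0$ there. This gives $Q(F_\eta)\ge\sigma_\kappa(F_\eta)\to\infty$, which is impossible. Hence $\limsup\tau/\rho\le0$. After passing to a subsequence, one of two cases holds.

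*Case I: $\tau\le-c_0\rho$.* By (A2), $1/y\le2\rho+2|z-\beta|^2$. The braces in (A1) are therefore at most $-c_0/y$ everywhere. In this case put $E=F=\emptyset$.

*Case II: $\tau=o(\rho)$.* The definition of $\tau$ gives $\rho=O(t)+o(\rho)$, so $\rho=O(t)$. Whenever $8|\tau|/\rho\le\eta^2\le\frac14$, the braces are at most $-|z-\beta|^2/8$ off $F_\eta$. By (A3),
$$
f-y\le t(1+\sqrt{2y})-\eta^2y/32\qquad\text{off }F_\eta .
$$
We apply this to two caps: $E:=F_{1/2}$, and $F:=F_\eta$ with $\eta:=\max\{\rho^{1/4},(8|\tau|/\rho)^{1/2}\}\to0$.

In both cases, eventually,
$$
f-y\le1-c_0y\ \text{ off }E,\qquad f-y\le-c_0\rho^{-1/2}\ \text{ on }E\setminus F. \tag{A4}
$$
On $E$ we have $y\asymp1/\rho$, and $\sigma_\kappa(E)=O(\rho^{-a})$. Since $\rho=O(t)$ whenever $E$ is nonempty, for each fixed $j$,
$$
\int_E(1+y)^jdG+\int_{E\setminus F}(1+y)^jdQ=O(t^3). \tag{A5}
$$

*Expansion off the cap.* We have $|f|=O\{t(1+y)^2\}$, and
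$$
|e^f-1-f|\le f^2\max\{1,e^f\},\qquad|fe^f-e^f+1-\tfrac12f^2|\le|f|^3\max\{1,e^f\}.
$$
Integrate these bounds off $E$, using (A4) and Lemma 1(i), and add (A5). For every quadratic polynomial $g$ in $(v,y)$ with bounded coefficients, this gives
$$
Qg-Gg=G(gf)+\int_Fg\,dQ+O(t^2). \tag{A6}
$$
In the same way,
$$
D=G(fe^f-e^f+1)=\tfrac12Gf^2+\int_F(f-1)\,dQ+O(t^3). \tag{A7}
$$

*Contribution of the cap.* Put $M:=\int_Fy^2dQ$, which need not be bounded. Uniformly on $F$ we have $\rho y\to1$ and $z=\beta+o(\sqrt\rho)$. By (A1), also $f-y=o(y)$ on $F$. Hence the integral in (A7) is $(1+o(1))M\rho$, and
$$
2D\sim Gf^2+2M\rho,\qquad t^2+M\rho=O(D). \tag{A8}
$$
In particular $\int_F(1+|v|+y+|v|^2)\,dQ=O(M\rho)=O(D)$.

*Moment equations.* Write $f=f_1+\langle C,g_{\mathrm t}\rangle+b^\top g_{\mathrm c}+\lambda g_{\mathrm r}$, with $f_1$ affine in $(v,y)$. The laws $Q$ and $G$ agree on affine functions. So (A6) gives $G(gf_1)=O(D)$ for $g=1,v,y$, and therefore $Gf_1^2=O(D^2)$. By orthogonality, (A8) becomes
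$$
2D=\nu_{\mathrm t}|C|^2+(\nu_{\mathrm c}+M)|\beta|^2+(\nu_{\mathrm r}\lambda^2+2M\varepsilon)+o(D). \tag{A9}
$$
Now apply (A6) to $g_{\mathrm t}$, $g_{\mathrm c}$ and $g_{\mathrm r}$, using $Qg_\bullet=\delta_\bullet$ and $yv=y^2z$:
$$
\begin{gathered}
\delta_{\mathrm t}=\nu_{\mathrm t}C+O(D),\qquad \delta_{\mathrm r}=\nu_{\mathrm r}\lambda+M+O(D),\\
\delta_{\mathrm c}=(\nu_{\mathrm c}+M)\beta+o(M\sqrt\rho)+O(D).
\end{gathered} \tag{A10}
$$

*Identification of the three terms.* By (A10), $\mathsf T_{\mathrm t}=\nu_{\mathrm t}|C|^2+o(D)$, which is the first term of (A9).

Since $M\rho=O(D)$, (A10) also gives
$$
\frac{\delta_{\mathrm c}}{\sqrt{\nu_{\mathrm c}+M}}=\sqrt{\nu_{\mathrm c}+M}\,\beta+o(\sqrt D).
$$
Moreover $r_+=M/\sqrt{\nu_{\mathrm r}}+o(1)$, and $\nu_{\mathrm c}\omega/\sqrt{\nu_{\mathrm r}}\to1$ by Lemma 1(iii). Thus $\nu_{\mathrm c}(1+\omega r_+)\sim\nu_{\mathrm c}+M$, and the second terms of (3) and (A9) differ by $o(D)$.

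For the third term, put $\lambda':=\lambda/(1-p)$ in Case I and $\lambda':=\varepsilon$ in Case II. In both cases the definition of $\tau$ gives
$$
\lambda'=\lambda+o(t),\qquad\lambda'\le\varepsilon,\qquad M(\varepsilon-\lambda')=0 .
$$
Let $r':=(\nu_{\mathrm r}\lambda'+M)/\sqrt{\nu_{\mathrm r}}$ and $c':=\sqrt{\nu_{\mathrm r}}\,\varepsilon$. Then $h_{c'}(r')=\nu_{\mathrm r}\lambda'^2+2M\varepsilon$ exactly. Also $r=r'+o(\sqrt D)$ and $c'\sim\gamma/\kappa$. The first two properties of $h_c$ give
$$
h_{\gamma/\kappa}(r)=\nu_{\mathrm r}\lambda^2+2M\varepsilon+o(D).
$$
Hence $\mathsf H=2D+o(D)$.

*Small $\mathsf H$ forces small $D$.* By what has been proved, there is $d_0>0$ such that $D\le d_0$ implies $\mathsf H\ge D$. Suppose $D(P)>d_0$. The laws $P_u:=(1-u)G+uP$, $0\le u\le1$, have the same $G$ and have residual $u\Delta$. Thus $D(P_u)$ is continuous in $u$, and $\mathsf H(P_u)$ is nondecreasing by (3). Some $u$ has $D(P_u)=d_0$, so $\mathsf H(P)\ge\mathsf H(P_u)\ge d_0$. Therefore $\mathsf H\ge\min\{D,d_0\}$ always, which completes the proof. ∎

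**Proof of Proposition 3.** We have $1-G(\mu^\top x)^2=(m-1)A_m(\kappa)/\kappa$, and this tends to zero as $\kappa\to\infty$. Since $\delta_{\mathrm r}\ge0$ and $P$ is nondegenerate, $\kappa'$ exists.

Mix $\mathrm{vMF}_m(\mu,\kappa')$ and $\mathrm{vMF}_m(-\mu,\kappa')$ with the weights that give mean $A_m(\kappa)\mu$. The mixture $P'$ has the first two moments of $P$. Among laws with these moments $Q$ has the largest entropy, and entropy is concave. Hence
$$
D=\operatorname{Ent}G-\operatorname{Ent}Q\le\operatorname{Ent}G-\operatorname{Ent}P'\le\operatorname{Ent}G-\operatorname{Ent}\mathrm{vMF}_m(\mu,\kappa').
$$
The entropy of $\mathrm{vMF}_m(\mu,u)$ has derivative $-uA_m'(u)$, which gives the bound. ∎

**Proof of Theorem 4.** We keep the notation of the proof of Theorem 2.

*Mass.* Since $\mathsf H\ge(\gamma/\kappa)^2$, we have $\kappa\to\infty$ and $\varepsilon=O(\sqrt D)$. Thus $r-\gamma/\kappa=r'-c'+o(\sqrt D)$. By hypothesis $\sqrt D=O(r-\gamma/\kappa)$, so eventually $r'>c'$. This excludes Case I along every subsequence, so Case II holds for the whole sequence. It follows that
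$$
M=\sqrt{\nu_{\mathrm r}}\,(r'-c')\sim2\gamma(r-\gamma/\kappa),\qquad Q(F)\sim M\rho^2=O(D\rho).
$$

*Local maximum.* We have $\rho=O(t)$, $t=O(\sqrt D)$ and $\sqrt D=O(M)$. Hence $Q(F)\ge c_0\rho^3$, and the maximum of $e^{f-y}$ on $F$ is at least $c_0\rho^{3+a}$. By (A4) this exceeds every value on $E\setminus F$. The maximum over $E$ is therefore attained in $F$, which is interior to $E$.

*Position.* By (A9) and $\lambda=\varepsilon+o(\sqrt D)$, we have $D=O\{\mathsf T_{\mathrm t}+(1+M)\rho\}$. Since $\mathsf T_{\mathrm t}\to0$ and $\mathsf T_{\mathrm t}=O(|\delta_{\mathrm c}|^2)$, also $\mathsf T_{\mathrm t}=o(|\delta_{\mathrm c}|)$. Substituting in (A10) gives
$$
\delta_{\mathrm c}=(\nu_{\mathrm c}+M)\{\beta+o(\sqrt\rho)\}+o(|\delta_{\mathrm c}|).
$$
Now $|\beta|\le\sqrt{2\rho}$ and $\delta_{\mathrm r}=M+o(1)$. Hence
$$
z^\dagger:=\frac{\delta_{\mathrm c}}{\nu_{\mathrm c}+\delta_{\mathrm r}}=\beta+o(\sqrt\rho).
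$$
The point with $z=z^\dagger$ is $x^\dagger$, and (A2) gives $y(x^\dagger)\sim1/\rho$. This proves the formula for $Q(F)$. Finally, the chordal distance in stereographic coordinates satisfies
$$
\frac{|x-x^\dagger|^2}{|x^\dagger-\mu|^2}=\tfrac12\,y\,|z-z^\dagger|^2,
$$
which tends to zero uniformly on $F$. ∎

## Appendix B. Proofs for Sections 4 and 5

In this appendix $G$, $v$, $y$ and $g_\bullet$ refer to the sampled law, and $\kappa=\kappa_N$. We identify $\hat\mu^\perp$ with $\mu^\perp$ through the rotation in the plane of $\mu$ and $\hat\mu$.

**Lemma 9 (Linearization).** *Under Assumption 6, $\hat\kappa/\kappa\to1$ in probability and*
$$
\begin{gathered}
\hat\delta_{\mathrm t}=\mathbb P_Ng_{\mathrm t}+o_p(N^{-1/2}),\qquad\hat\delta_{\mathrm c}=\mathbb P_Ng_{\mathrm c}+o_p(N^{-1/2}),\\
\hat\delta_{\mathrm r}=(1+o_p(1))\,\mathbb P_Ng_{\mathrm r}+o_p(N^{-1/2}).
\end{gathered}
$$
*The vector $\sqrt N\,(\mathbb P_Ng_{\mathrm t},\mathbb P_Ng_{\mathrm c},\mathbb P_Ng_{\mathrm r}-k_N)$ has a centred Gaussian limit with independent blocks. The first two covariances are $2w_{\mathrm t}$ and $\mathbb E[Y(Y-a-1)^2]/a$ times the identity.*

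**Proof.** *Central limit theorem.* The squares of the $g_\bullet$ are $O(1+y^4)$, so Lindeberg's condition holds. Given $y$, the vector $v$ is uniform on a sphere of squared radius $2y(1-\varepsilon y)$. This shows that $g_{\mathrm t}$ and $g_{\mathrm c}$ are centred and that the three blocks are uncorrelated. With Lemma 1(iii), it also gives the stated covariances.

*The fitted law.* The law proportional to $e^{\ell^\top v+py}dG$ is von Mises–Fisher with natural parameter $\kappa(1-p)\mu+\sqrt\kappa\,\ell$. By Lemma 1, its polynomial moments in $(v,y)$ have uniformly bounded derivatives in $(\ell,p)$ near zero. The covariance of $(v,y)$ under $G$ has a nonsingular limit, and $(\mathbb P_N-G)(v,y)=O_p(N^{-1/2})$. By the inverse function theorem, $\hat G$ has $(\ell,p)=O_p(N^{-1/2})$.

Consequently $\hat\kappa/\kappa=1+O_p(N^{-1/2})$, and the angle $\theta$ between $\hat\mu$ and $\mu$ is $O_p\{(N\kappa)^{-1/2}\}$. Since the $g_\bullet$ are orthogonal to affine functions under $G$, also $\hat Gg_\bullet=O_p(1/N)$.

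The functional $L:=\mathbb P_N-\hat G$ annihilates affine functions, and $Lg_\bullet=\mathbb P_Ng_\bullet+O_p(1/N)$. By (1),
$$
L(vv^\top)=Lg_{\mathrm t}-\frac\varepsilon a(Lg_{\mathrm r})I=o_p(1),\qquad L(yv)=Lg_{\mathrm c}=o_p(1),\qquad L(y^2)=Lg_{\mathrm r}=O_p(1).
$$

*Change of frame.* Write $\hat\mu=\mu\cos\theta+u\sin\theta$ with a unit vector $u\perp\mu$. Up to additive constants,
$$
\hat y=\frac{\hat\kappa}\kappa\bigl(y\cos\theta-\sqrt\kappa\sin\theta\;u^\top v\bigr),\qquad
\hat v=\sqrt{\frac{\hat\kappa}\kappa}\Bigl\{v+(\cos\theta-1)uu^\top v+\frac{\sin\theta}{\sqrt\kappa}\,yu\Bigr\}.
$$
This linear map is $I+O_p(N^{-1/2})$, and the coefficient of $y$ in $\hat v$ is $o_p(N^{-1/2})$. Expanding $\hat\delta_{\mathrm t}=L(\hat v\hat v^\top)^\circ$, $\hat\delta_{\mathrm c}=L(\hat y\hat v)$ and $\hat\delta_{\mathrm r}=L(\hat y^2)$ gives the three formulas. ∎

**Proof of Theorem 5.** *(i)* We may assume that $\kappa_N$ converges in $[0,\infty]$.

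If the limit is finite, then $c=\infty$. The central limit theorem for bounded arrays and the delta method give $\sqrt N\hat\Delta\to\mathcal N(0,\mathcal I_{\mathrm{eff}})$. Hence $T_N\to\chi^2_q$, and Theorem 2 gives $\mathrm{LR}_N=T_N+o_p(1)$.

If $\kappa_N\to\infty$, Assumption 6 holds with $k_N=0$. By Lemmas 1 and 9, the blocks $\sqrt{N/\hat\nu_\bullet}\,\hat\delta_\bullet$ converge jointly to a standard normal vector in $\mathbb R^q$. In particular $\mathsf H(\mathbb P_N)\le\mathsf T(\mathbb P_N)=O_p(1/N)$. Theorem 2 gives
$$
\mathrm{LR}_N=N\hat{\mathsf T}_{\mathrm t}+N\hat{\mathsf T}_{\mathrm c}+h_{\hat c}(\sqrt N\hat r)+o_p(1).
$$
In both cases $\hat c\to c$ in probability. Since $h_c(u)$ is jointly continuous on $[0,\infty]\times\mathbb R$, part (i) follows.

*(ii)* Every sequence $\kappa_N$ has a subsequence to which (i) applies. For $c<\infty$ the limit of $\mathrm{LR}_N$ has mean less than $q$, so it is not $\chi^2_q$. The limiting distribution functions are continuous and strictly increasing on $[0,\infty)$. Their quantiles are therefore continuous in $c\in[0,\infty]$, which proves the uniform calibration.

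*(iii)* Up to a rotation, $\hat Q$ is determined by $\hat\kappa$ and the $\hat\delta_\bullet$. By Skorokhod's representation we may take $(\hat\kappa/\kappa_N,\sqrt N\hat\delta_\bullet)$ to converge almost surely. The limit of the coupling block is almost surely nonzero, so the hypotheses of Theorem 4 hold on $\{Z>c\}$. The limit of $\hat\zeta$ follows from $\sqrt N\hat\delta_{\mathrm c}\to\mathcal N(0,(a+1)I)$. By (1), $1/y(x^\dagger)=O_p(\kappa_N^{-1}+N^{-1})=O_p(N^{-1/2})$, which gives the order of the mass. ∎

**Proof of Theorem 7.** By Lemma 9, $N\hat{\mathsf T}_{\mathrm t}$ and $N\hat{\mathsf T}_{\mathrm c}$ are $O_p(1)$, and
$$
\sqrt N\hat r=(1+o_p(1))\frac{\sqrt Nk_N}{2\gamma}+O_p(1).
$$
Since $k_N\ge0$ is bounded and $\hat\kappa\to\infty$, we have $\mathsf H(\mathbb P_N)\to0$ in probability. Theorem 2 gives
$$
\mathrm{LR}_N=(1+o_p(1))\Bigl\{N\hat{\mathsf T}_{\mathrm t}+\frac{N\hat{\mathsf T}_{\mathrm c}}{1+\omega\hat r_+}+h_{\hat c}(\sqrt N\hat r)\Bigr\}. \tag{B1}
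$$

*(i)* The claim for $T_N$ follows from (2). The claim for $\mathrm{LR}_N$ follows from (B1), the relation $\hat c=(1+o_p(1))\gamma\sqrt N/\kappa_N$, and the first and third properties of $h_c$.

*(ii)* For $P_N$ itself, $\mathsf T_{\mathrm t}=\mathsf T_{\mathrm c}=0$ and $r\to k/(2\gamma)$. Hence $\mathsf H(P_N)\sim k/\kappa_N$, and Theorem 2 applies.

*(iii)* Here $\hat r\to k/(2\gamma)$ in probability. Thus $1+\omega\hat r_+\to1+k/(a+1)$, and the last term of (B1) tends to $ks$. Lemma 9 gives the limits of the other two terms. If $w_{\mathrm c}$ were zero, then $Y\in\{0,a+1\}$, and $\mathbb EY=a$ would force $k=0$. The limit is therefore continuous with support $[ks,\infty)$, which gives the statement on power. ∎

**Proof of Theorem 8.** We may again assume that $\kappa_N$ converges in $[0,\infty]$.

*Reduction to convex conjugates.* Put $n:=m+q_J$. Take a $G$-orthonormal basis $1,\phi_1,\dots,\phi_n$ of $\mathcal P_J$ in which $\phi_1,\dots,\phi_m$ are affine. Define
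$$
U_N:=\sqrt N\,\mathbb P_N\phi,\qquad f_u:=N^{-1/2}u^\top\phi,\qquad\Lambda_N(u):=N\log Ge^{f_u}.
$$
The maximized log-likelihood ratio of the degree-$J$ model against $G$ is the convex conjugate $\Lambda_N^*(U_N)$.

*Choice of basis.* Suppose $\kappa_N\to\infty$. By (1), $\mathcal P_J$ is spanned by the functions $y^jR(v)$ with $j+l\le J$, where $R$ runs through a basis of the homogeneous harmonic polynomials of degree $l$ on $\mu^\perp$. By Lemma 1(ii), their Gram matrix has a nonsingular limit.

Apply Gram–Schmidt with the affine functions first and $y^J$ last. The coefficients converge, so $U_N\to\mathcal N(0,I_n)$ by Lyapunov's theorem. Every spanning function other than $y^J$ is $O(1+y^{J-1/2})$. For fixed $u$, therefore,
$$
u^\top\phi=u_ny^J/\varsigma+O(1+y^{J-1/2}),\qquad\varsigma^2\to J!\,(a)_J . \tag{B2}
$$
The limit of $\varsigma^2$ is the Laguerre norm, because the terms with $l\ge1$ are orthogonal to functions of $y$. With $c_N:=\sqrt N\varsigma\varepsilon^{J-1}\to c$,
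$$
N^{-1/2}y^J/\varsigma=(\varepsilon y)^{J-1}\,y/c_N,\qquad0\le\varepsilon y\le1 . \tag{B3}
$$

*Below the boundary.* Let $u_n<u'<c$. By (B2), $u^\top\phi\le u'y^J/\varsigma+O(1)$. By (B3), eventually $f_u\le1+(1-c_0)y$ on the whole sphere. Taylor's formula and Lemma 1(i) give
$$
Ge^{f_u}=1+\frac{|u|^2}{2N}+O(N^{-3/2}).
$$
Hence $\Lambda_N(u)\to|u|^2/2$.

*Above the boundary.* Let $u_n>u'>c$, and choose $\eta\in(0,1)$ with $u'\eta^{J-1}>c$. On the fixed antipodal cap $\{\varepsilon y\ge\eta\}$ we have $y\to\infty$, so (B2) and (B3) eventually give $f_u\ge y$ there. Hence $Ge^{f_u}\ge\sigma_\kappa\{\varepsilon y\ge\eta\}\to\infty$, and $\Lambda_N(u)\to\infty$.

*Bounded concentration.* If $\kappa_N$ is bounded, the $\phi_i$ are uniformly bounded and $c=\infty$. Then $U_N\to\mathcal N(0,I_n)$ and $\Lambda_N(u)\to|u|^2/2$ for all $u$.

*Passing to conjugates.* In all cases $\Lambda_N\to\Lambda$ on a dense set, where $\Lambda(u):=|u|^2/2$ for $u_n\le c$ and $\Lambda(u):=\infty$ otherwise. We use two facts about proper lower semicontinuous convex functions [20, Theorems 7.17 and 11.34]:

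- If the domain of the limit has nonempty interior, convergence on a dense set is equivalent to epi-convergence. It implies uniform convergence on compact subsets of that interior.
- Epi-convergence is preserved by conjugation.

It follows that, locally uniformly in $U$,
$$
2\Lambda_N^*(U)\to2\Lambda^*(U)=\sum_{i<n}U_i^2+h_c(U_n).
$$

For the degree-1 model, $f_u=O\{N^{-1/2}(1+y)\}$, so the Taylor expansion holds for every $u\in\mathbb R^m$. The same argument shows that twice its maximized log-likelihood ratio is $\sum_{i\le m}U_{N,i}^2+o_p(1)$. Subtracting gives the stated limit. The criterion for Wilks' theorem follows by taking subsequences, as in Theorem 5(ii). ∎
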